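# Lowest Degree First: The Optimal Order of Chebyshev-type Polynomials in Newton-Schulz Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Chebyshev-optimized Newton-Schulz methods orthogonalize a matrix by composing optimal odd polynomials, whose degrees may change from step to step. Permuting the degrees changes neither the cost nor the degree of the composition, but it does change the error. In this paper we prove that nondecreasing order is strictly better than any other, for every collection of degrees and every spectral interval. The proof makes the degree a continuous parameter of a conformal map and estimates how the error varies with it. As an application, we find the optimal schedule for every budget of matrix multiplications under Horner evaluation. It consists of at most two cubic steps followed by quintic steps, and it does not depend on the condition number.

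## 1. Introduction

Let $X=USV^T$ be a matrix with singular values in $[a,b]$, where $0<a<b$. For an odd polynomial $p$, the matrix $p(X)=Up(S)V^T$ can be formed by matrix multiplications and additions. Newton-Schulz methods approximate the polar factor $UV^T$ by applying several such polynomials in turn, as is done in the Muon optimizer (Jordan et al., 2024). Their worst-case error in the spectral norm is
$$\max_{x\in[a,b]}\big|p_\ell(\dots p_2(p_1(x)))-1\big|. \tag{1}$$

The CANS method of Grishina, Smirnov and Rakhuba (2025) takes a list of degrees as input. At each step it uses the best odd approximation of unity on the current interval. The degrees need not be equal, which raises a question: *in what order should they be applied?*

The usual measures of speed do not answer it. Both the growth factor of small singular values and the order of convergence multiply under composition, so neither depends on the order. One might therefore expect the answer to vary with the degrees and with $a/b$. We show that it does not. Our contributions are as follows.

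- We prove that of any two consecutive steps, the one of lower degree should come first (Section 3).
- We derive two-sided estimates for the dependence of the optimal error on a continuous degree (Section 4). In particular, a step of degree $2n-1$ turns an error $\varepsilon$ into an error between $\varepsilon^{2n-1}$ and $\varepsilon^n$.
- We determine the unique optimal schedule for each multiplication budget under Horner evaluation (Section 5). This explains the observation of Grishina et al. (2025, Appendix F) that degrees above five gave no improvement.

## 2. Related work

**Iterative methods.** The optimal cubic step appears in Chen and Chow (2014). Grishina et al. (2025) and Amsel et al. (2025) treat higher degrees. Amsel et al. prove that the greedy choice of polynomials minimizes (1) for a *prescribed* sequence of degrees. For optimal rational iterations the order is irrelevant, because Zolotarev functions compose to Zolotarev functions (Nakatsukasa and Freund, 2016).

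**Choice of degrees.** The closest earlier work comes from homomorphic encryption. E. Lee et al. (2020) prove the optimality of minimax compositions and select the degrees by dynamic programming, separately for each interval and accuracy. The resulting sequences in Table 1 of J. Lee et al. (2021), such as $(7,15,27)$ and $(15,27,29)$, are all nondecreasing. We are not aware of an earlier statement or proof that this is a general law. Du and Su (2026) numerically optimize schedules of polynomial circuits under rounding constraints. Those circuits form restricted families of polynomials, to which our theorem does not apply.

**Conformal maps.** Eremenko and Yuditskii (2007) represented the best polynomial approximation of the sign function by a conformal map and deduced its asymptotics for large degree. We start from their representation and apply the classical Hadamard-Loewner method of boundary variation.

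## 3. Optimal order of the degrees

### 3.1. Error maps

Let $L_n$ be the space of odd polynomials of degree at most $2n-1$. For $0<\varepsilon<1$ put
$$F_n(\varepsilon)=\min_{p\in L_n}\|p-1\|_{C[1-\varepsilon,1+\varepsilon]} .$$
A *schedule* is a sequence of integers $n_1,\dots,n_\ell\ge2$. By Amsel et al. (2025, Theorem 3.1 and the remark after it) and scale invariance, the minimum of (1) over all $p_i\in L_{n_i}$ is
$$F_{n_\ell}\circ\dots\circ F_{n_1}\Big(\frac{b-a}{b+a}\Big),$$
and the CANS polynomials attain it. We call this number the *error of the schedule*.

We shall work with the logarithmic accuracy
$$H_n(\xi)=-\log F_n(e^{-\xi}),\qquad \xi>0 .$$
Each $H_n$ is an increasing bijection of $(0,\infty)$. For cubics, Proposition 3.3 of Grishina et al. (2025) gives
$$\tanh\frac{H_2(\xi)}2=\frac{1-e^{-2\xi}}{r^3},\qquad\text{hence}\qquad H_2'(\xi)=\frac{6r}{4-r^2},\qquad r=\sqrt{1+\tfrac13e^{-2\xi}} . \tag{2}$$
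In particular, $2\xi<H_2(\xi)<3\xi$.

### 3.2. Lowest degree first

**Theorem 3.1.** *Let $2\le n<m$ be integers. Then*
$$F_m(F_n(\varepsilon))<F_n(F_m(\varepsilon))\qquad\text{for all }\varepsilon\in(0,1).$$

*Proof.* See Section 4.2. ∎

**Corollary 3.2.** *On every interval $[a,b]$, the nondecreasing rearrangement of a schedule has strictly smaller error than any other rearrangement. The nonincreasing one has strictly larger error than any other.*

*Proof.* The maps $F_n$ are strictly increasing. Hence exchanging two adjacent entries with $n_i>n_{i+1}$ strictly reduces the error. ∎

To see the size of the effect, recall Bernstein's theorem (see Meinardus, 1967). The best approximation of a smooth $f$ on an interval $I$ by polynomials of degree $n-1$ has error $2(|I|/4)^n|f^{(n)}(y)|/n!$ for some $y\in I$. Taking $f(y)=y^{-1/2}$ and $I=[(1-\varepsilon)^2,(1+\varepsilon)^2]$, we get
$$F_n(\varepsilon)\sim 2\binom{2n}{n}4^{-n}\varepsilon^n,\qquad\varepsilon\to0. \tag{3}$$
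For one cubic and $j$ quintics, the ratio of the best error to the worst therefore tends to $(9/10)^{(3^j-1)/2}$. In the opposite limit $a/b\to0$, all orders agree to first order in $a/b$.

## 4. Error maps of non-integer degree

### 4.1. Dependence on the degree

For real $m>1$ and $\gamma>0$, consider the domain
$$\Omega=\{0<\operatorname{Re}\phi<\pi m,\ \operatorname{Im}\phi>0\}\setminus\{\operatorname{Re}\phi<\tfrac\pi2,\ \operatorname{Re}\cos\phi\ge e^\gamma\}.$$
Its left boundary consists of the segment $[0,ig_0]$, where $\cosh g_0=e^\gamma$, and a curve from $ig_0$ to $\frac\pi2+i\infty$. Let $\Phi$ map $\Pi=\{0<\operatorname{Re}z<\pi,\ \operatorname{Im}z>0\}$ conformally onto $\Omega$, sending $0,\pi,\infty$ to $0,\pi m,\infty$. Define $\sigma_m(\gamma)$ by
$$\Phi(i\sigma_m(\gamma))=ig_0 .$$

For integer $m$, Theorem 4 of Eremenko and Yuditskii (2007) says the following. With $\xi=\sigma_m(\gamma)$ and $x^2=(\cosh\xi-\cos z)/(\cosh\xi+1)$, the function $1-e^{-\gamma}\cos\Phi(z)$ is the best approximation of unity from $L_m$ on $[\tanh\frac\xi2,1]$, and its error is $e^{-\gamma}$. Thus $\sigma_m=H_m^{-1}$.

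**Proposition 4.1.** *For $m\ge2$, the function $\xi=\sigma_m(\gamma)$ is $C^1$ in $(m,\gamma)$, it satisfies $\sigma_m'(\gamma)>0$, and*
$$\frac\xi m<-\partial_m\sigma_m(\gamma)<\frac{\xi}{m-1/2}.$$

*Proof.* See Appendix A. ∎

Hence $m\sigma_m$ decreases in $m$ and $(2m-1)\sigma_m$ increases. Starting from (2), we see that $\sigma_m$ is a bijection of $(0,\infty)$ for every real $m\ge2$. Its inverse $H_m$ satisfies
$$m\xi<H_m(\xi)<(2m-1)\xi . \tag{4}$$
For integers this reads $\varepsilon^{2n-1}<F_n(\varepsilon)<\varepsilon^n$. The upper bound for $n=2$ is due to Grishina et al. (2025).

Define the velocity $V_m$ and its deviation from linearity $\Delta_m$ by
$$\partial_m\sigma_m(\gamma)=-V_m(\sigma_m(\gamma)),\qquad \Delta_m(\xi)=\frac1\xi-\frac{V_m'(\xi)}{V_m(\xi)} .$$
We shall bound $\Delta_m$ in terms of
$$q(x)=7.5+1.5x+2.9x^2,\qquad D(x)=\min\Big\{\frac1{q(x)},\frac2{9x^2}\Big\},\qquad \rho_n=\frac9{4n+1},$$
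$$\mathcal L(x)=\coth x-\frac1x,\qquad \beta(x)=\frac1x+\frac2{e^x-1}+\frac1{e^{2x}-1}.$$
Here $D=1/q$ exactly when $x\le x_*=2.6839\ldots$

**Proposition 4.2.** *Let $n\ge2$ be an integer and let $m\ge n$ be real. Then $V_m$ is differentiable, and*

1. $\Delta_m(\xi)\le\rho_nD(\xi)$;
2. *if $m\le n+1$ and $\gamma=H_m(\xi)$, then*
$$\Delta_m(\xi)\ge\frac{(1-e^{-4\gamma/3})\,\mathcal L'(\xi)}{2n+3+\beta(\xi)}>0 .$$

*Proof.* See Appendices B and C. ∎

**Proposition 4.3.** *For every integer $n\ge2$ and every $\xi>0$,*
$$\log\frac{H_n(\xi)}{\xi H_n'(\xi)}>\rho_n\int_\xi^{H_n(\xi)}D(x)\,dx .$$

*Proof.* See Appendix D. ∎

### 4.2. Proof of Theorem 3.1

Fix an integer $n\ge2$ and $\gamma>0$. For real $m\ge n$ put
$$x=\sigma_m(\gamma),\qquad y=H_n(x),\qquad C(m)=H_m(y).$$
Since $\partial_mH_m=H_m'V_m$, we have
$$C'(m)=H_m'(y)\big[V_m(y)-H_n'(x)V_m(x)\big].$$
By Propositions 4.2 and 4.3,
$$\log\frac{V_m(y)}{V_m(x)}=\log\frac yx-\int_x^y\Delta_m\ \ge\ \log\frac yx-\rho_n\int_x^yD\ >\ \log H_n'(x).$$
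So $C'>0$, and $C(m)>C(n)=H_n(\gamma)$ for all $m>n$. Given $m>n$ and $\xi>0$, choose $\gamma=H_m(\xi)$. We obtain $H_m(H_n(\xi))>H_n(H_m(\xi))$, which is the claim. ∎

## 5. Applications

### 5.1. Orthogonalization with a fixed budget

With Horner's rule, a step from $L_n$ costs $n$ matrix multiplications. This is the count used in CANS.

**Theorem 5.1.** *Let $M\ge2$ be an integer, and write $M=2i+3j$ with $i\in\{0,1,2\}$ and $j\ge0$. For every interval $[a,b]$, the unique schedule of least error with $\sum n_k\le M$ consists of $i$ cubic steps followed by $j$ quintic steps.*

*Proof.* We first prove three inequalities on $(0,\infty)$. Powers denote iterates.

*(a) $H_n<H_{n-2}\circ H_2$ for $n\ge5$.* By Proposition 4.1 and (4),
$$\sigma_n>\tfrac{2n-5}{2n-1}\,\sigma_{n-2}>\tfrac12\sigma_{n-2}>\sigma_2\circ\sigma_{n-2}.$$

*(b) $H_4<H_2^2$.* Suppose that $H_4(\xi)\ge H_2^2(\xi)$. Theorem 3.1 gives $H_4(H_2(\xi))>H_2(H_4(\xi))\ge H_2^2(H_2(\xi))$. So the failure persists along the points $H_2^k(\xi)\to\infty$. This contradicts (3), by which $F_4(\varepsilon)\sim\frac{35}{64}\varepsilon^4$ and $F_2(F_2(\varepsilon))\sim\frac{27}{64}\varepsilon^4$.

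*(c) $H_2^3<H_3^2$.* The quintic $p(x)=x((1-x^2)^2+0.001)$ satisfies $0<p<0.2875$ on $(0,1.21]$. For small $t$, its minimum on $[1.21t,1.21]$ is at least $1.21t$. Hence $\tanh(H_3(\xi)/2)\ge4.2\tanh(\xi/2)$ for small $\xi$. Since $H_2'(0)^3=(3\sqrt3/2)^3<4.2^2$, inequality (c) holds near zero. If it holds at $\xi$, then Theorem 3.1 gives $H_3^2(H_2(\xi))>H_2(H_3^2(\xi))>H_2^3(H_2(\xi))$. Every point has arbitrarily small preimages under the iterates of $H_2$, so (c) holds everywhere.

An optimal schedule uses the whole budget, because $H_{n+1}>H_n$. By (a) and (b), it contains only cubics and quintics. By Corollary 3.2 the cubics come first, and by (c) there are at most two of them. ∎

### 5.2. Inexact orthogonalization

In the $\delta$-orthogonalization of Grishina et al. (2025), one fixes $b$ and $\delta\in(0,1)$ and seeks the smallest $a$ for which $[a,b]$ can be mapped into $[1-\delta,1+\delta]$. The error of a schedule is continuous and strictly decreasing in $a$. The schedule of Theorem 5.1 is therefore also the unique solution of this problem, for every $\delta$. For example, their schedules of seven and nine cubics use 14 and 18 multiplications. At the same cost and tolerance, a strictly larger interval is covered by one cubic and four quintics, and by six quintics, respectively.

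### 5.3. Other cost models

Faster evaluation schemes (Paterson and Stockmeyer, 1973) and depth constraints change which degrees are worth using, so Theorem 5.1 is specific to Horner's rule. Corollary 3.2 applies whenever the cost is invariant under permutations of the steps. In all such models, only nondecreasing schedules need to be searched.

## 6. Conclusion

Optimal odd polynomials should always be composed from the lowest degree to the highest. Under Horner evaluation, this principle also determines the degrees themselves. Our results concern the worst-case error in exact arithmetic, and we make no claim about rounding errors or training loss.

## A. Proof of Proposition 4.1

In Appendices A–C we write $\xi=\sigma_m(\gamma)$, $c=\cosh\xi$, $s=\sinh\xi$, $Y=\cosh\eta$ and $T=\cosh t$. We often use
$$\int_0^\infty\frac{dt}{T+Y}=\frac{\eta}{\sinh\eta}. \tag{5}$$

**The map $\Phi$.** By reflection, $\Phi$ is analytic with nonzero derivative at all finite boundary points except $i\xi$. The theorem on Dini-smooth corners (Pommerenke, 1992, Section 3.4) gives $|\Phi'|\asymp|z-i\xi|^{-1/2}$ near $i\xi$. Applied in the coordinates $e^{iz}$ and $e^{i\phi/m}$, it also gives $\Phi'\to m-\frac12$ at infinity. Thus $1/\Phi'$ is bounded and continuous on $\overline\Pi$ and vanishes at $i\xi$.

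For $\eta\ge\xi$ write $\Phi(i\eta)=\theta(\eta)+ig(\eta)$. Both $\theta$ and $g$ increase, and $\theta$ runs from $0$ to $\pi/2$. We have
$$\Phi(z)=(m-\tfrac12)z+\frac2\pi\int_\xi^\infty\arctan\Big(\coth\frac\eta2\,\tan\frac z2\Big)d\theta(\eta),\qquad \Phi'(z)=m-\frac12+\frac1\pi\int_\xi^\infty\frac{\sinh\eta\,d\theta(\eta)}{Y-\cos z}.$$
Indeed, both sides of the first formula are real on $(0,\pi)$, and their real parts are bounded and agree on the vertical sides. It follows that $\arg\Phi'\in[-\pi,0]$ and
$$m-\tfrac12<\Phi'(\pi+it)<m,\qquad g(\eta)\ge(m-\tfrac12)\eta,\qquad mx\le\Phi(x)\le(m-\tfrac12)x+\tfrac\pi2\quad(0\le x\le\pi). \tag{6}$$
For $\eta>\xi$, the equation of the boundary curve gives $1-e^{-\gamma}\cos\Phi(i\eta)=iP(\eta)$, where $P=e^{-\gamma}\sin\theta\sinh g$. Therefore
$$P'(\eta)=e^{-\gamma}\sin\Phi(i\eta)\,\Phi'(i\eta)>0. \tag{7}$$

**Variation of the domain.** A change of $m$ or $\gamma$ is realized by the flow $h_\lambda$ of a smooth vector field $W$ with bounded derivatives. For $m$, take $W=\pi(1-\chi_1(\operatorname{Re}\phi))$. For $\gamma$, take $W=-\chi_1(\operatorname{Re}\phi)\chi_2(\operatorname{Im}\phi)\cot\phi$. Here $\chi_1$ equals $1$ on $[0,2]$ and $0$ beyond $\pi$, while $\chi_2$ equals $0$ near $0$ and $1$ beyond $g_0/2$.

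Let $\Phi_\lambda$ be the map onto the deformed domain. Then $f_\lambda=\Phi_\lambda^{-1}\circ h_\lambda\circ\Phi$ is a quasiconformal self-map of $\Pi$ fixing $0,\pi,\infty$, and its Beltrami coefficient is smooth in $\lambda$ with values in $L^\infty$. Pass to the half-plane coordinate $\zeta=-\cos z$ and reflect. By Ahlfors and Bers (1960), such normalized maps are continuously differentiable in the parameters, uniformly on compact sets. The derivative is locally log-Lipschitz and is $O(|\zeta|\log|\zeta|)$ at infinity (see Ahlfors, 1966, Chapter V). Consequently $\sigma$ is $C^1$. In the coordinate $z$, the derivative $\dot f$ at $\lambda=0$ is continuous on $\overline\Pi$, tangent to the sides, and $O(1+|z|)$.

The function $v=(\partial_\lambda\Phi_\lambda^{-1})\circ\Phi=\dot f-W(\Phi)/\Phi'$ is analytic in $\Pi$ and real on $(0,\pi)$. It satisfies $v(i\xi)=i\dot\xi$, and $\operatorname{Re}v=-\operatorname{Re}(W(\Phi)/\Phi')$ on the vertical sides. The Schwarz formula for a strip gives
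$$v(z)=\frac{\sin z}\pi\left[\int_0^\infty\frac{\operatorname{Re}v(i\eta)}{Y-\cos z}\,d\eta+\int_0^\infty\frac{\operatorname{Re}v(\pi+it)}{T+\cos z}\,dt\right].$$

When $m$ varies, $\operatorname{Re}v$ equals $-\pi/\Phi'$ on the right side and vanishes on the left. Hence
$$-\partial_m\sigma_m(\gamma)=\int_0^\infty\frac{s}{T+c}\,\frac{dt}{\Phi'(\pi+it)} . \tag{8}$$
With (5) and (6), this proves the stated bounds.

When $\gamma$ varies, (7) shows that $\operatorname{Re}v(i\eta)=1/P'(\eta)$ for $\eta>\xi$. On the rest of the vertical sides $\operatorname{Re}v=0$. Hence
$$\sigma_m'(\gamma)=\frac s\pi\int_\xi^\infty\frac{d\eta}{(Y-c)P'(\eta)}>0 . \tag{9}$$
This completes the proof. ∎

From now on, $\mathbb E$ denotes expectation with respect to the probability density on $(\xi,\infty)$ proportional to the integrand in (9). For the variation of $\gamma$, the Schwarz formula also gives
$$v(\pi+it)=-i\sigma_m'(\gamma)J(t),\qquad J(t)=\frac{\sinh t}s\,\mathbb E\,\frac{Y-c}{Y+T}. \tag{10}$$

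## B. Auxiliary estimates

### B.1. Properties of $\mathcal L$

Let $N(x)=x\mathcal L(x)$. Differentiation of (5) gives
$$N''(x)=\frac{2N(x)}{\sinh^2x}=2\int_0^\infty\frac{dt}{(T+\cosh x)^2}.$$
We need the following facts for $x>0$.

**(E1)** $N''$ is positive and decreasing, and $e^{2x}N''(x)$ is increasing. This is clear from the integral.

**(E2)** The function $\mathcal L(x)=\int_0^1N'(xt)\,dt$ is increasing and concave, with $\mathcal L\le\min\{1,x/3\}$. Since $N''=2\mathcal L'+x\mathcal L''$, we have $x\mathcal L/\sinh^2x\le\mathcal L'$. The expansion $\mathcal L=\sum_{j\ge1}2x/(x^2+\pi^2j^2)$ gives $\mathcal L''\ge-2x/15$. The function $\log(\sinh x/x)$ has derivative $\mathcal L$, so it is superadditive.

**(E3)** $\mathcal L(x)/\tanh(x/2)$ is increasing. Indeed, $2\mathcal L(x)=\tanh\frac x2+\mathcal L(\frac x2)$, and $\mathcal L(x)\coth x=1-N'(x)/x$ increases by (E1).

**(E4)** $1/\mathcal L'\ge3+0.6x^2$ for all $x$, and $1/\mathcal L'\le3+0.75x^2$ for $x\le2.7$. To see this, write $\sinh^2x/x^2=\sum a_jx^{2j}$, where $a_j/a_{j-1}=4/((2j+1)(2j+2))$. Then $(3+\kappa x^2)\mathcal L'-1$ has the sign of $\sum_{j\ge2}(3a_j-(1-\kappa)a_{j-1})x^{2j}$. For $\kappa=0.6$, no coefficient is positive. For $\kappa=0.75$, only the first is positive, so it suffices to check that $1/\mathcal L'(2.7)<8.41<3+0.75\cdot2.7^2$.

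### B.2. Moments of $\eta$

**Lemma B.1.** *Let $n\ge2$ be an integer and $m\ge n$. Then*
$$\mathbb E(\eta-\xi)\le\frac2{4n+1},\qquad\mathbb E(\eta-\xi)^2\le\frac{12}{(4n+1)^2},\qquad\mathbb E(\eta^2-\xi^2)\le\frac\xi n\max\{1.6-0.2n\xi,\ 1.36\},$$
*and $\mathbb EY$ is locally bounded in $\xi$. If also $m\le n+1$, then $\mathbb E(\eta-\xi)\ge\delta_0$, where $1/\delta_0=2n+3+\beta(\xi)-1/\xi$.*

*Proof.* Let $G(z)=\sin\Phi(z)\,\Phi'(z)\sqrt{c-\cos z}$ and $U(\eta)=\log|G(i\eta)|$. By (7), the density of $\eta$ is proportional to $e^{-U}/\sqrt{Y-c}$. We first bound $U'$.

In the upper half-plane put
$$\alpha(\phi)=\arg\sin\phi=\tfrac\pi2-\operatorname{Re}\phi+\arg(1-e^{2i\phi}).$$
This function is nonincreasing in $\operatorname{Re}\phi$, since $\operatorname{Im}\cot\phi<0$. It equals $\frac\pi2-\operatorname{Re}\phi$ when $\operatorname{Re}\phi\in\frac\pi2\mathbb Z$. The harmonic function $\arg G$ is bounded. It equals $\pi/2$ on the left side of $\Pi$ and $\alpha(\Phi)$ on the other two sides.

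For integers $n\le m\le k$, consider
$$\arg G-\alpha(nz)\qquad\text{and}\qquad\alpha\big((k-\tfrac12)z+\tfrac\pi2\big)+\alpha(z/2)-\arg G .$$
Both functions vanish on the left side. By (6), both are nonpositive on the other sides, apart from finitely many points. By the maximum principle they are nonpositive in $\Pi$, so their inward normal derivatives on the left side are nonpositive. The Cauchy-Riemann equations now give
$$n\coth n\eta\le U'(\eta)\le(k-\tfrac12)\tanh\big((k-\tfrac12)\eta\big)+\tfrac12\coth\tfrac\eta2\le k+\frac1{e^\eta-1}. \tag{11}$$

If the ratio of two probability densities is decreasing, then the first gives smaller means to increasing functions. The density of $\delta=\eta-\xi$ has the form $\delta^{-1/2}e^{-\tilde U(\delta)}$, where
$$\tilde U'=U'+\tfrac14\coth(\xi+\tfrac\delta2)+\tfrac14\mathcal L(\tfrac\delta2).$$
By (11), $\tilde U'\ge n+\frac14$. If $m\le n+1$, then also $\tilde U'\le1/(2\delta_0)$. Comparison with gamma densities of shape $\frac12$ proves every claim except the bound on $\mathbb E(\eta^2-\xi^2)$.

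For that bound, compare with the density proportional to $1/(\sqrt{\eta^2-\xi^2}\sinh n\eta)$. This is allowed by (11), because $(Y-c)/(\eta^2-\xi^2)$ increases. With $z=n\xi$ we get
$$\mathbb E(\eta^2-\xi^2)\le\frac\xi n\cdot\frac{Z_1}{zZ_0},\qquad Z_j(z)=\int_z^\infty\frac{(y^2-z^2)^{j-1/2}}{\sinh y}\,dy .$$
Insert the factor $\coth y\ge1$ into $Z_1$, integrate by parts, and use the gamma comparison again. This gives
$$Z_1\le\int_z^\infty\frac{y\,dy}{\sqrt{y^2-z^2}\,\sinh y}\le(z+\tfrac12)Z_0,$$
which suffices for $z\ge1.4$.

Let $z\le1.4$ and $w=z^2/\pi^2$. The partial fraction expansion of $1/\sinh y$ yields
$$Z_0=\frac\pi{2z}-\log2+\sum_{j\ge1}(-1)^{j-1}\Big(\frac1j-\frac1{\sqrt{j^2+w}}\Big).$$
The terms decrease in modulus, so the sum is at least $\frac w2-\frac{3w^2}8-\frac w{16}\ge0.036z^2$. Since $Z_1(0)=\pi^2/4$ and $Z_1'=-zZ_0$, we obtain
$$zZ_0\ge1.57-0.694z+0.036z^3,\qquad Z_1\le2.468-1.57z+0.347z^2-0.009z^4 .$$
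Therefore
$$(1.6-0.2z)zZ_0-Z_1\ge0.044+0.1456z-0.2082z^2+0.0576z^3+0.0018z^4 .$$
The right side divided by $z$ decreases on $(0,1.4]$ and is positive at $1.4$. ∎

## C. Proof of Proposition 4.2

### C.1. A formula for $\Delta_m$

Let $\tau(\eta)=\tanh g(\eta)$, which is increasing. By (7), $\operatorname{Im}(1/\Phi'(i\eta))=\tau/P'$ for $\eta>\xi$. On the rest of the boundary, $1/\Phi'$ is real. Cauchy's formula for $1/((\zeta+c)\Phi')$ in the variable $\zeta=-\cos z$ gives
$$\frac{s}{(T+c)\Phi'(\pi+it)}=\sigma_m'(\gamma)\,\mathbb E\,\frac{\tau\sinh\eta}{T+Y}. \tag{12}$$
By (5) and (8), it follows that $V_m(\xi)=\sigma_m'(\gamma)\,\mathbb E[\tau\eta]$.

Now define $t(r)$ by $\Phi(\pi+it(r))=\pi m+ir$. Then (8) becomes
$$V_m(\xi)=\int_0^\infty\frac s{T+c}\,t'(r)^2\,dr .$$
We vary $\xi$ through $\gamma$, keeping $m$ and $r$ fixed. By (10), $\partial_\xi t=-J(t)$. Since $\Phi^{-1}$ is analytic across the right side, this relation may be differentiated in $r$. The logarithmic derivative of the integrand with respect to $\xi$ is thus
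$$\frac{1+cT}{s(T+c)}+\frac{J\sinh t}{T+c}-2J'=\frac1s\,\mathbb EB(T,Y),\qquad B(T,Y)=\frac{1+YT}{Y+T}\Big(1-\frac{2(Y-c)}{Y+T}\Big).$$
We have $|B|\le Y$, so Lemma B.1 justifies differentiation under the integral sign. Let $\eta_1,\eta_2$ be independent copies of $\eta$, and put $\tau_i=\tau(\eta_i)$ and $Y_i=\cosh\eta_i$. Using (12), we find
$$\Delta_m(\xi)=\frac{\mathbb E[\tau_1\psi(\eta_1,\eta_2)]}{\mathbb E[\tau\eta]},\qquad\psi(\eta_1,\eta_2)=\frac{\eta_1}\xi-\frac{\sinh\eta_1}s\int_0^\infty\frac{B(T,Y_2)}{T+Y_1}\,dt. \tag{13}$$

To evaluate $\psi$, put $d_i=(\eta_i-\xi)/2$, $u=\xi+d_1+d_2$ and $d=d_1-d_2$, so that $\eta_{1,2}=u\pm d$. Partial fractions and (5) give
$$\int_0^\infty\Big(1-\frac{\sinh^2t}{(T+Y_1)(T+Y_2)}\Big)dt=\frac{\eta_1\sinh\eta_1-\eta_2\sinh\eta_2}{Y_1-Y_2}=N(u)+N(d)+2 .$$
Also,
$$\frac{B(T,Y_2)}{T+Y_1}=\Big(1-\frac{Y_1+Y_2-2c}{T+Y_1}\Big)\,\partial_t\frac{\sinh t}{T+Y_2}.$$
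Integrate the second identity by parts and use the $\eta_1$-derivative of the first. This gives
$$\sinh\eta_1\int_0^\infty\frac{B(T,Y_2)}{T+Y_1}\,dt=\sinh\eta_1-(\cosh u\cosh d-c)\big(N'(u)+N'(d)\big). \tag{14}$$
Let $\chi(x)=N(x)/\sinh x$. Then $\chi=\sinh x-N'\cosh x$ and $N'=x-\chi\cosh x$, so (14) equals
$$c\eta_1-(c\cosh u-\cosh d)\chi(u)+(\cosh u-c\cosh d)\chi(d).$$
For $\eta_1\ge\eta_2$, the addition formulas now give $\psi(\eta_1,\eta_2)=\psi_+-\psi_-$ and $\psi(\eta_2,\eta_1)=\psi_++\psi_-$, where
$$\begin{aligned}\psi_+&=u\big(\mathcal L(u)-\mathcal L(\xi)\big)+\tfrac2s\sinh d_1\sinh d_2\,\chi(u),\\ \psi_-&=d\big(\mathcal L(d)+\mathcal L(\xi)\big)+\tfrac2s\sinh(\xi+d_1)\sinh d_2\,\chi(d).\end{aligned} \tag{15}$$
The first term of $\psi_+$ is $N(u)-u\mathcal L(\xi)$. It is convex in $u$, and it vanishes at $u=\xi$ with slope $\xi\mathcal L'(\xi)$.

### C.2. The upper bound

Let $A_1=\mathcal L'(\xi)$, $A_2=\mathcal L(\xi)/s^2$ and
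$$f(\eta)=A_1(\eta-\xi)+\tfrac12A_2(\eta-\xi)^2 .$$
By (E1), the first term of $\psi_+$ is at most $\xi A_1(d_1+d_2)+\xi A_2(d_1+d_2)^2$. By the superadditivity and concavity in (E2), the second is at most $2d_1d_2\xi\mathcal L(u)/s^2\le2A_2ud_1d_2$. Expanding, we get
$$\tfrac12\big(\eta_1f(\eta_2)+\eta_2f(\eta_1)\big)-\psi_+\ge4d_1d_2(A_1-\xi A_2)\ge0 .$$
Thus $S_{ij}=\psi(\eta_i,\eta_j)-\eta_if(\eta_j)$ satisfies $S_{12}+S_{21}\le0$. In particular, $S_{22}\le0$.

We next show that $S_{12}\le0$ when $\eta_1\ge\eta_2$. Let $\mu_i$ be the mean of $B(T,Y_2)$ for the density in $t$ proportional to $1/(T+Y_i)$. Then $\psi(\eta_i,\eta_2)/\eta_i=1/\xi-\mu_i/s$. By (14) and $N'<1$, we have $\mu_2>0$. Both factors of $B$ are nondecreasing in $T$ and the first is positive, so $B-\mu_2$ changes sign only from minus to plus. Since $(T+Y_2)/(T+Y_1)$ is nondecreasing, $\mu_1\ge\mu_2$. Hence $S_{12}/\eta_1\le S_{22}/\eta_2\le0$.

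It follows that $\tau_1S_{12}+\tau_2S_{21}=\tau_2(S_{12}+S_{21})+(\tau_1-\tau_2)S_{12}\le0$. By symmetry and (13),
$$\Delta_m(\xi)\le\mathbb Ef(\eta).$$

Suppose first that $\xi\le0.6$. We have $f\le A_1(\eta^2-\xi^2)/(2\xi)$ and $2/n\le\rho_n$. Lemma B.1 and (E4) give
$$\Delta_m(\xi)\le\rho_n\,\frac{0.4-0.1\xi}{3+0.6\xi^2}\le\frac{\rho_n}{q(\xi)} .$$
The last inequality is equivalent to $0.15-0.41\xi+0.29\xi^2\ge0$, and this quadratic has negative discriminant.

Now suppose that $\xi\ge0.6$. Lemma B.1 gives $\Delta_m\le\frac29\rho_n(A_1+A_2/3)$. Since $A_1=1/\xi^2-1/s^2$, this is at most $2\rho_n/(9\xi^2)$. For $\xi\le x_*$, we use $\mathcal L\le\xi/3$ and (E4) to get
$$\Delta_m(\xi)\le\frac{2\rho_n}9\Big(\frac{1-\xi/9}{3+0.6\xi^2}+\frac1{9\xi}\Big).$$
The right side is at most $\rho_n/q(\xi)$ exactly when
$$1.16\xi^4-1.2\xi^3-19.2\xi^2+49.5\xi-22.5\ge0 .$$
For $\xi\ge0.6$, this quartic exceeds $(\xi-0.6)(1.16\xi^3-0.51\xi^2-19.51\xi+37.79)$. The minimum of the cubic factor on $(0,\infty)$ is attained near $2.52$ and exceeds $3$. This proves part 1.

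### C.3. The lower bound

Let $\eta_1>\eta_2$. We compare the terms of (15) in pairs. With $\kappa=\mathcal L(u)/\tanh\frac u2$, property (E3) gives
$$\mathcal L(d)+\mathcal L(\xi)\le\kappa\big(\tanh\tfrac d2+\tanh\tfrac{\eta_2}2\big),\qquad\mathcal L(u)-\mathcal L(\xi)\ge\kappa\big(\tanh\tfrac u2-\tanh\tfrac{\eta_2}2\big).$$
As $u=d+\eta_2$, the ratio of the first term of $\psi_-$ to that of $\psi_+$ is at most
$$\frac{d\sinh u}{u\sinh d}\le e^{\eta_2}.$$
The ratio of the second terms is at most $N''(d)/N''(u)\le e^{2\eta_2}$, by (E1) and the inequalities $\xi+d_1\le u$ and $d\le d_1$.

Put $\lambda=(\tau_1-\tau_2)/(\tau_1+\tau_2)$. Since $\tau_1\le1$, we have $\lambda\le e^{-2g(\eta_2)}$. Moreover $g\ge\frac32\eta$ by (6), and $g\ge g_0\ge\gamma$. Hence $\lambda e^{2\eta_2}\le1$ and $\lambda e^{\eta_2}\le e^{-4\gamma/3}$. Therefore
$$\tau_1\psi(\eta_1,\eta_2)+\tau_2\psi(\eta_2,\eta_1)=(\tau_1+\tau_2)(\psi_+-\lambda\psi_-)\ge(\tau_1+\tau_2)(1-e^{-4\gamma/3})\,\xi A_1(u-\xi).$$
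Let $\hat\delta=\mathbb E[\tau\cdot(\eta-\xi)]/\mathbb E\tau$. Since $\tau$ increases, $\hat\delta\ge\mathbb E(\eta-\xi)\ge\delta_0$. Also $\delta_0\le\tanh\frac\xi2\le\xi$. By (13),
$$\frac{\Delta_m(\xi)}{(1-e^{-4\gamma/3})A_1}\ge\frac{\xi(\hat\delta+\delta_0)}{2(\xi+\hat\delta)}\ge\frac{\xi\delta_0}{\xi+\delta_0}=\frac1{2n+3+\beta(\xi)} .$$
This proves part 2. ∎

## D. Proof of Proposition 4.3

We use induction on $n$. Let $Q(x,y)=7.5+0.75(x+y)+2.9xy$ and $q_0=\sqrt{21.1875}$. For $0\le x\le y$,
$$\int_x^y\frac{dt}{q(t)}=\frac1{q_0}\arctan\frac{q_0(y-x)}{Q(x,y)}\le\frac{y-x}{Q(x,y)}. \tag{16}$$
The two tables below contain values of explicit elementary functions, rounded down.

### D.1. The case $n=2$

Write $H_2(\xi)=2\xi+k(\xi)$. By (2), $k(0)=0$, $k(\infty)=\log\frac43$, and
$$e^{2\xi}k'(\xi)=\frac{2(r+4)}{3(r+1)(4-r^2)} .$$
This expression increases in $r$, so it decreases in $\xi$. Consequently $k'\le2k/(e^{2\xi}-1)$, which means that $k/(1-e^{-2\xi})$ decreases. Thus
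$$k-\xi k'\ge k\,\xi\,(1-\mathcal L(\xi)),\qquad H_2(\xi)\ge h(\xi):=2\xi+0.2875(1-e^{-2\xi}). \tag{17}$$

For $\xi\ge2$ these bounds give
$$k-\xi k'\ge0.2875\big(1-(1+2\xi)e^{-2\xi}\big)>0.26>\tfrac29(1+k/\xi).$$
Hence
$$\log\frac{H_2}{\xi H_2'}\ge\frac{k-\xi k'}{H_2}>\frac29\Big(\frac1\xi-\frac1{H_2}\Big)\ge\int_\xi^{H_2}D .$$

For $\xi\le2$, put $\kappa=k/\xi\in(0,1)$. By (16), (17) and the inequality $\log y\ge2(y-1)/(y+1)$ for $y\ge1$, it suffices to prove
$$2(1-\mathcal L(\xi))\,Q(\xi,(2+\kappa)\xi)>(1+1/\kappa)\big(4+\kappa(2-\xi+N(\xi))\big).$$
The left side increases in $\kappa$. The right side decreases on $(0,1)$, because $1<2-\xi+N<2$. By (17), we may therefore replace $\kappa$ by its lower bound $0.575/\nu$, where $\nu=2\xi/(1-e^{-2\xi})=1+\xi+N(\xi)$. The inequality becomes $\Theta(\xi)>0$, where
$$\Theta=1.15(1-\mathcal L)\,Q(\xi,h(\xi))-\Big[4.575(\nu+0.575)+0.575(1-2\xi)\Big(1+\frac{0.575}\nu\Big)\Big].$$
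The bracket is convex, since $\nu$ and $(1-2\xi)/\nu=\frac{1-e^{-2\xi}}{2\xi}-1+e^{-2\xi}$ are convex. The function $Q(\xi,h(\xi))$ increases, and its second derivative is at most $5.8h'<15$. By (E2),
$$\Theta''\le1.15\big(\tfrac{2\xi}{15}Q(\xi,h(\xi))+15\big).$$
This is less than $20$ on $[0,1]$ and less than $29$ on $[1,2]$. On a grid of step $\frac14$, the function $\Theta$ can therefore fall below its linear interpolant by at most $20/128<0.16$ on $[0,1]$ and $29/128<0.23$ on $[1,2]$. The following values show that $\Theta>0$.

| $\xi$ | 0 | 0.25 | 0.5 | 0.75 | 1 | 1.25 | 1.5 | 1.75 | 2 |
|---|---|---|---|---|---|---|---|---|---|
| $\Theta$ | 0.51 | 0.19 | 0.20 | 0.34 | 0.50 | 0.61 | 0.64 | 0.57 | 0.40 |

### D.2. The induction step

Fix $\gamma$ and put $E_m=\log(\gamma\sigma_m'(\gamma)/\sigma_m(\gamma))$. The proposition states that $E_n>\rho_n\int_{\sigma_n(\gamma)}^\gamma D$.

By Proposition 4.2, $V_m'$ is locally bounded. We may therefore differentiate the integrated form of $\partial_m\sigma_m=-V_m(\sigma_m)$ in $\gamma$, which gives $\partial_mE_m=(V_m\Delta_m)(\sigma_m)$ for almost every $m$. With $y=\sigma_n(\gamma)$ and $y_-=\sigma_{n+1}(\gamma)$, we get
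$$E_{n+1}-E_n=\int_{y_-}^y\Delta_{m(x)}(x)\,dx,\qquad\text{where }\sigma_{m(x)}(\gamma)=x .$$
Let $\omega\ge0$ be the infimum of $\Delta_{m(x)}(x)/(\rho_{n+1}D(x))$ over $[y_-,y]$. By the induction hypothesis, it suffices to prove
$$\omega+\frac4{4n+1}\cdot\frac{\int_y^\gamma D}{\int_{y_-}^yD}\ge1. \tag{18}$$
By Proposition 4.1 and (4), we have $y_-\ge\frac{2n-1}{2n+1}y\ge0.6y$ and $\gamma\ge ny$.

We claim that the second term in (18) is at least
$$R(y)=\frac49\cdot\frac{\int_y^{h(y)}D}{\int_{0.6y}^yD}.$$
For $n=2$ this follows from (17). For $n\ge3$, note that $D$ decreases, $x^2D(x)$ is nondecreasing, and $h(y)\le2.575y$. Hence
$$\int_{y_-}^yD\le\frac5{2n+1}\int_{0.6y}^yD,\qquad\int_y^{ny}D\ge\frac{1-1/n}{0.612}\int_y^{h(y)}D .$$
The claim follows because $\frac{9(2n+1)}{5(4n+1)}\cdot\frac{1-1/n}{0.612}>1$ for $n\ge3$.

The function $R$ is nonincreasing. Indeed, $h(y)/y$ decreases. Also $\log D$ is concave in $\log x$, so $D(ty)/D(y)$ is nonincreasing in $y$ for $t>1$ and nondecreasing for $t<1$. The limit of $R$ at infinity is $1/3$.

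It remains to bound $\omega$. For $x\le x_*$, (E4) gives $\mathcal L'/D\ge q(x)/(3+0.75x^2)$, and the right side increases on this range. For $x\ge x_*$, the function $\mathcal L'/D=4.5(1-x^2/\sinh^2x)$ itself increases. Furthermore, $\beta$ decreases and $(4n+5)/(2n+3+\beta)\ge13/(7+\beta)$. Proposition 4.2 therefore gives, for every positive $t\le\min\{y,3.4\}$,
$$\omega\ge\omega_0(t):=\frac{13}9\cdot\frac{(1-e^{-8t/3})\,q(0.6t)}{(3+0.27t^2)(7+\beta(0.6t))}.$$
We evaluate $R$ by the equality in (16).

| $t$ | 0.7 | 1.2 | 1.6 | 2 | 2.3 | 2.6 | 2.9 | 3.4 | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| $\omega_0(t)$ | 0.24 | 0.38 | 0.47 | 0.53 | 0.58 | 0.61 | 0.64 | 0.68 | |
| $R(t)$ | 1.03 | 0.76 | 0.63 | 0.53 | 0.48 | 0.43 | 0.40 | 0.36 | 0.33 |

If $y\le0.7$, then $R(y)>1$. Otherwise $y$ lies between consecutive nodes $t<t'$, and the table gives $\omega+R(y)\ge\omega_0(t)+R(t')\ge1$. This proves (18). ∎
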